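\documentclass[letterpaper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ball}{\mathcal{M}^\theta_N}
\newcommand{\Phat}{\widehat{\Pb}_N}
\newcommand{\data}{\widehat{\xi}}
\newcommand{\Xdcp}{\widehat{X}_{\mathtt{DCP}}}
\newcommand{\Xcdcp}{\widehat{X}_{\mathtt{CDCP}}}
\newcommand{\CVaR}[1]{\operatorname{CVaR}^{#1}_{1-\alpha}}
\newcommand{\thmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\remend}{\unskip\hfill$\bullet$}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{A Short Proof of the Exact Reformulation of\\ Chance Constraints under Wasserstein Ambiguity Sets}
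\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hota, Cherukuri and Lygeros that reformulates a distributionally robust chance constrained program (DRCCP) over a data-driven Wasserstein ambiguity set. The theorem describes the feasibility set exactly in two ways: by an inequality with one scalar multiplier, and by a bound on the conditional value-at-risk (CVaR) of the cost of reaching the unsafe set. Our proof consists of one pointwise inequality and the cost of one explicit transport plan. It invokes no duality theorem, not even that of linear programming, and it never determines the worst-case probability. It gives the multiplier in closed form and does without the continuity and growth assumptions of the original statement. As a supplement, we derive the convex reformulation of the CVaR approximation of a DRCCP without a min-max theorem.
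\end{abstract}

\section{Introduction}

Decisions in control and in the operation of engineering systems often have to be fixed before the uncertainty affecting them is revealed. A \emph{chance constrained program} allows such a decision to be unsafe, but only with a prescribed small probability~\cite{shapiro}. When the uncertainty is known only through samples, one can guard against estimation error by imposing this requirement on every distribution in an \emph{ambiguity set}. The result is a \emph{distributionally robust chance constrained program} (DRCCP). Wasserstein balls around the empirical distribution are a common choice of ambiguity set because of their statistical guarantees~\cite{esfahani}.

Although such a ball is infinite-dimensional, feasibility of a decision depends only on the distances from the samples to the unsafe set. Hota, Cherukuri and Lygeros~\cite[Theorem~III.1]{hota} made this precise through two exact reformulations for general constraint functions. Xie~\cite{xie} and Chen, Kuhn and Wiesemann~\cite{chen} independently obtained reformulations of this kind and developed them into mixed-integer programs for affine constraints.

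The proofs known to us begin by characterizing a worst-case value over the ball, in one of three ways. The first, taken in~\cite{hota,xie}, applies the strong duality theorem of Blanchet and Murthy~\cite{blanchet} and Gao and Kleywegt~\cite{gao} to an indicator function. Its most economical complete form is due to Zhang, Yang and Gao~\cite[Theorem~1, Example~6]{zhang}. They prove duality from concavity in the radius, Legendre biconjugation and an interchangeability principle, and then specialize it to chance constraints. The second, taken in~\cite[Section~2]{chen}, quotes from~\cite{blanchet,gao} the optimality of a greedy distribution, inverts the relation between budget and probability, and finishes with linear programming duality. The third reduces the problem to a finite allocation of mass. Yang, Jiang and Lyu~\cite{yang} do this for a conditional version of the constraint and then dualize the resulting linear program. Caserta, Garc\'ia Romero and Vaquero~\cite[Section~EC.3]{caserta} reduce tail probabilities on the real line to a fractional knapsack problem by a direct argument.

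\noindent{\bf Summary of contributions:} We prove \cite[Theorem~III.1]{hota} from the definitions, without characterizing any worst-case value. The chance constraint and its two reformulations are placed in a cycle of three implications. The first records the cost of moving slightly more than the permitted mass into the unsafe set, the second is immediate, and the third integrates a pointwise inequality. No distribution has to be shown optimal and no infimum has to be shown attained. The ingredients have clear antecedents. Moving the nearest samples first is the idea of~\cite{blanchet,gao,chen}, the pointwise inequality is the usual weak duality bound, and the use of a quantile as the CVaR parameter goes back to~\cite{rockafellar}. Our contribution is to combine them so that the remaining steps of the earlier proofs become unnecessary. Section~\ref{sec:exact} contains the whole argument. Section~\ref{sec:cvar} is a supplement on the convex reformulation in~\cite[Proposition~IV.3]{hota}.

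\noindent{\bf Notation:} We write $[N]:=\{1,\dots,N\}$ and $a_+:=\max\{a,0\}$. The indicator of a set $U$ is $\mathbf{1}_U$, and $\delta_\xi$ is the unit mass at $\xi$. We use the conventions $\inf\emptyset=+\infty$, $(-\infty)_+=0$ and $0\cdot\infty=0$.

\section{Technical Preliminaries}

Only definitions are needed. The uncertainty takes values in a complete separable metric space $(\Xi,d)$. We fix an order $p\in[1,\infty)$, a radius $\theta>0$ and a risk level $\alpha\in(0,1)$.

\subsection{Chance Constraints and CVaR}

Let $X\subseteq\Rb^n$ be the set of decisions, and let $F:\Rb^n\times\Xi\to\Rb$ be Borel measurable in its second argument. A decision $x$ satisfies the chance constraint under $\Pb$ if $\Pb(F(x,\xi)>0)\le\alpha$. The conditional value-at-risk~\cite{rockafellar} of a random variable $Z$ under $\Pb$ is
\begin{equation}\label{eq:cvar}
\CVaR{\Pb}(Z):=\inf_{t\in\Rb}\bigl[\alpha^{-1}\Eb_\Pb[(Z+t)_+]-t\bigr].
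\end{equation}

\subsection{Wasserstein Ambiguity Sets}

Let $\PP_p(\Xi)$ consist of the Borel probability measures on $\Xi$ whose $p$-th moment is finite. A \emph{coupling} of $\mu,\nu\in\PP_p(\Xi)$ is a probability measure $\gamma$ on $\Xi\times\Xi$ with first marginal $\mu$ and second marginal $\nu$. Its \emph{cost} is $\int d^p(\xi,\omega)\,\gamma(d\xi,d\omega)$, and $W_p(\mu,\nu)^p$ is the infimum of the costs of all couplings. Given samples $\data_1,\dots,\data_N\in\Xi$, set $\Phat:=\frac1N\sum_{i=1}^N\delta_{\data_i}$ and
\[
\Ball:=\{\Pb\in\PP_p(\Xi)\mid W_p(\Pb,\Phat)\le\theta\}.
\]

\section{The DRCCP and Its Exact Reformulation}\label{sec:exact}

The DRCCP minimizes a linear objective over the set
\[
\Xdcp:=\Bigl\{x\in X\;\Big|\;\sup_{\Pb\in\Ball}\Pb(F(x,\xi)>0)\le\alpha\Bigr\}.
\]
Both reformulations involve the cost of reaching the unsafe set from a point $\omega\in\Xi$,
\[
G(x,\omega):=\inf\{d^p(\xi,\omega)\mid \xi\in\Xi,\ F(x,\xi)>0\}.
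\]

\begin{theorem}\thmtitle{Exact reformulations}\label{thm:main}
For every $x\in X$, the following are equivalent:
\begin{enumerate}
\item $x\in\Xdcp$;
\item there exists $\lambda\ge0$ such that
\[
\lambda\theta^p+\frac1N\sum_{i=1}^N\bigl(1-\lambda G(x,\data_i)\bigr)_+\le\alpha;
\]
\item $\displaystyle \frac{\theta^p}{\alpha}+\CVaR{\Phat}(-G(x,\xi))\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$, let $U:=\{\xi\mid F(x,\xi)>0\}$, and put
\[
g_i:=G(x,\data_i),\qquad S(t):=\frac1N\sum_{i=1}^N(t-g_i)_+\ge0.
\]
By~\eqref{eq:cvar}, the CVaR in (iii) is $\inf_t[S(t)/\alpha-t]$. The substitution $t=1/\lambda$ turns (ii) into
\begin{equation}\label{eq:key}
\theta^p+S(t)\le\alpha t\quad\text{for some }t\in\Rb.
\end{equation}
The substitution is valid in both directions, because $\alpha<1$ excludes $\lambda=0$ in (ii) and $\theta>0$ forces $t>0$ in~\eqref{eq:key}.

\emph{(i)$\Rightarrow$(ii).} If $U=\emptyset$, then $S\equiv0$ and $t=\theta^p/\alpha$ satisfies~\eqref{eq:key}. Otherwise, label the samples so that $g_1\le\dots\le g_N$, and set
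\[
k:=\lfloor\alpha N\rfloor+1\le N,\qquad t:=g_k.
\]
For $0<\varepsilon\le k/N-\alpha$, collect a total mass $\alpha+\varepsilon$ from the samples in this order. That is, take $m_i=1/N$ for $i<k$, $m_k=\alpha+\varepsilon-(k-1)/N\in[0,1/N]$, and $m_i=0$ for $i>k$. Every sample with $g_i<t$ is taken in full and every sample with $g_i>t$ is untouched, so
\begin{equation}\label{eq:fill}
\sum_{i=1}^N m_i(t-g_i)=S(t).
\end{equation}
Move the mass $m_i$ from $\data_i$ to a point $\zeta_i\in U$ with $d^p(\zeta_i,\data_i)\le g_i+\varepsilon$, and leave all other mass in place. The resulting finitely supported distribution gives $U$ probability at least $\alpha+\varepsilon$. By (i) it lies outside $\Ball$, so the move costs more than $\theta^p$. Using~\eqref{eq:fill},
\[
\theta^p<\sum_{i=1}^N m_i(g_i+\varepsilon)=(\alpha+\varepsilon)(t+\varepsilon)-S(t).
\]
Letting $\varepsilon\downarrow0$ gives~\eqref{eq:key}.

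\emph{(ii)$\Rightarrow$(iii).} Divide~\eqref{eq:key} by $\alpha$.

\emph{(iii)$\Rightarrow$(i).} Suppose that $\beta:=\Pb(U)>\alpha$ for some $\Pb\in\Ball$. For all $t\in\Rb$, $\xi\in\Xi$ and $i\in[N]$,
\[
t\,\mathbf{1}_U(\xi)\le d^p(\xi,\data_i)+(t-g_i)_+,
\]
since the right-hand side is nonnegative and $d^p(\xi,\data_i)\ge g_i$ for $\xi\in U$. Integrating against a coupling of $\Pb$ and $\Phat$, and taking the infimum over couplings, gives $t\beta\le\theta^p+S(t)$. Hence, for every $t$,
\[
\frac{S(t)}{\alpha}-t\ \ge\ \frac{S(t)}{\beta}-t\ \ge\ -\frac{\theta^p}{\beta}.
\]
The CVaR in (iii) is thus at least $-\theta^p/\beta>-\theta^p/\alpha$, and (iii) fails.
\end{proof}

The equivalences (i)$\Leftrightarrow$(ii) and (i)$\Leftrightarrow$(iii) are the two assertions of~\cite[Theorem~III.1]{hota}. That statement also assumes that $\Xi=\Rb^m$, that $F$ is continuous and obeys a growth condition in $\xi$, and, for (iii), that the unsafe sets are nonempty. None of these assumptions was used above. In particular, $U$ is never replaced by its closure, so \cite[Proposition~4]{gao}, which justifies that step in~\cite{hota}, is not needed either.

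\begin{remark}\thmtitle{Explicit multiplier}
If $x$ is feasible and $U\neq\emptyset$, the proof shows that $g_k>0$ and that $\lambda=1/g_k$ satisfies (ii). For $U\ne\emptyset$ it is therefore enough to test~\eqref{eq:key} at $t=g_k$, where it reads
\[
g_1+\dots+g_{k-1}+(\alpha N-k+1)\,g_k\ \ge\ N\theta^p.
\]
This is the partial sum criterion proved in~\cite[Theorem~2]{chen} for $p=1$ and closed unsafe sets. \remend
\end{remark}

\begin{remark}\thmtitle{General reference distributions}
The argument also covers balls centered at any $\Qb\in\PP_p(\Xi)$, as considered in~\cite[Example~6]{zhang}. Replace sample averages by expectations under $\Qb$ and write $G$ for $G(x,\cdot)$. Only the implication (i)$\Rightarrow$(ii) with $U\ne\emptyset$ changes, and in that case $G$ is finite and continuous. Let $t:=\inf\{s\mid\Qb(G\le s)>\alpha\}$. For every $\varepsilon>0$,
\[
\Qb(G<t)\le\alpha<\Qb(G\le t+\varepsilon).
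\]
So there is a function $w:\Xi\to[0,1]$, equal to one on $\{G<t\}$, constant on $\{t\le G\le t+\varepsilon\}$ and zero elsewhere, with $\Eb_\Qb[w]\in(\alpha,\alpha+\varepsilon]$. Fix a dense sequence in $U$. Move the fraction $w(\omega)$ of the mass at $\omega$ to the first term $\zeta$ of this sequence with $d^p(\zeta,\omega)<G(\omega)+\varepsilon$, which is a Borel rule. The cost is at most
\[
\Eb_\Qb[w(G+\varepsilon)]\le(\alpha+\varepsilon)(t+2\varepsilon)-S(t).
\]
The new distribution belongs to $\PP_p(\Xi)$ and gives $U$ probability above $\alpha$, so the cost exceeds $\theta^p$ by (i). Letting $\varepsilon\downarrow0$ gives~\eqref{eq:key}. \remend
\end{remark}

\section{The CVaR Approximation of the DRCCP}\label{sec:cvar}

The set $\Xdcp$ is generally nonconvex. Following~\cite{nemirovski}, the authors of~\cite{hota} approximate it from inside by
\[
\Xcdcp:=\Bigl\{x\in X\;\Big|\;\sup_{\Pb\in\Ball}\CVaR{\Pb}(F(x,\xi))\le0\Bigr\}.
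\]
They reformulate this set in~\cite[Proposition~IV.3]{hota} using a stochastic min-max theorem, weak compactness of $\Ball$ and strong duality. All three can be avoided. The multiplier is no longer an order statistic, so we construct it by the textbook argument for a single constraint with a strictly feasible point. As in~\cite{zhang}, only scalar convexity is involved.

\begin{proposition}\thmtitle{Convex reformulation}\label{prop:cvar}
Let $x\in X$ and let $F(x,\cdot)$ be bounded. Then $x\in\Xcdcp$ if and only if there are $\lambda\ge0$, $t\in\Rb$ and $s_1,\dots,s_N\ge0$ with
\begin{equation}\label{eq:system}
\begin{aligned}
&\lambda\theta^p+\frac1N\sum_{i=1}^N s_i\le\alpha t,\\
&s_i\ge\sup_{\xi\in\Xi}\bigl[F(x,\xi)+t-\lambda d^p(\xi,\data_i)\bigr],\quad i\in[N].
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Write $f:=F(x,\cdot)$. If~\eqref{eq:system} holds, then
\[
(f(\xi)+t)_+\le\lambda d^p(\xi,\data_i)+s_i
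\]
for all $\xi$ and $i$, and we may take $s_i=s_j$ whenever $\data_i=\data_j$. Integrating against couplings as before gives $\Eb_\Pb[(f+t)_+]\le\alpha t$ for every $\Pb\in\Ball$. Thus $x\in\Xcdcp$.

Conversely, let $x\in\Xcdcp$. Call a finitely supported measure $\pi\ge0$ on $\Xi\times\Xi$ a \emph{partial plan} if it has mass $\alpha$ and its second marginal is at most $\Phat$. Partial plans form a convex set, on which we define the affine functions
\[
A(\pi):=\int f(\xi)\,d\pi,\qquad B(\pi):=\int d^p(\xi,\omega)\,d\pi-\theta^p.
\]
If $B(\pi)\le0$, then leaving the remaining mass in place yields some $\Pb\in\Ball$ that dominates the first marginal of $\pi$. For every $t$,
\[
A(\pi)=\int(f(\xi)+t)\,d\pi-\alpha t\le\Eb_\Pb[(f+t)_+]-\alpha t,
\]
and so $A(\pi)\le\alpha\CVaR{\Pb}(f)\le0$.

A partial plan supported on the diagonal has $B=-\theta^p<0$. Therefore
\[
\lambda:=\inf\{A(\pi)/B(\pi)\mid B(\pi)<0\}
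\]
is finite and nonnegative. We claim that $A(\pi')\le\lambda B(\pi')$ for every partial plan $\pi'$. This is clear when $B(\pi')\le0$. If $B(\pi')>0$, take any $\pi$ with $B(\pi)<0$. The mixture of $\pi$ and $\pi'$ with weights proportional to $B(\pi')$ and $-B(\pi)$ has $B=0$, hence $A\le0$. This says that $A(\pi')/B(\pi')\le A(\pi)/B(\pi)$, and the infimum over $\pi$ proves the claim.

Now put $h_i:=\inf_{\zeta\in\Xi}[\lambda d^p(\zeta,\data_i)-f(\zeta)]\in\Rb$. Label the samples so that $h_1\le\dots\le h_N$, let $t:=h_k$, and take $k$ and $m_i$ as in the proof of Theorem~\ref{thm:main}, with $\varepsilon=0$. Apply the claim to $\sum_i m_i\delta_{(\zeta_i,\data_i)}$ and take the infimum over the points $\zeta_i$. This gives
\[
\lambda\theta^p\le\sum_{i=1}^N m_ih_i=\alpha t-\frac1N\sum_{i=1}^N(t-h_i)_+,
\]
where the equality is~\eqref{eq:fill} with $h_i$ in place of $g_i$. Hence $s_i:=(t-h_i)_+$ satisfies~\eqref{eq:system}.
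\end{proof}

When $X$ is convex and $F$ is convex in $x$, each supremum in~\eqref{eq:system} is jointly convex in $(x,\lambda,t)$. Minimizing a linear objective subject to~\eqref{eq:system} is then the convex program of~\cite{hota}.

\section{Conclusion}

We derived both exact reformulations of a Wasserstein DRCCP directly from the definitions. Feasibility implies them because moving just over $\alpha$ of the nearest mass into the unsafe set must exceed the budget. They imply feasibility by a pointwise bound. The proof identifies a valid multiplier and applies to any Borel unsafe set. Together with one scalar multiplier argument, the same construction gives the convex reformulation of the CVaR approximation.

\begin{thebibliography}{12}

\bibitem{shapiro}
A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, 2009.

\bibitem{esfahani}
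P.~Mohajerin Esfahani and D.~Kuhn, ``Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations,'' \emph{Mathematical Programming}, vol.~171, pp.~115--166, 2018.

\bibitem{hota}
A.~R. Hota, A.~Cherukuri, and J.~Lygeros, ``Data-driven chance constrained optimization under Wasserstein ambiguity sets,'' 2018, arXiv:1805.06729.

\bibitem{xie}
W.~Xie, ``On distributionally robust chance constrained programs with Wasserstein distance,'' 2018, arXiv:1806.07418.

\bibitem{chen}
Z.~Chen, D.~Kuhn, and W.~Wiesemann, ``Data-driven chance constrained programs over Wasserstein balls,'' 2018, arXiv:1809.00210. Numbering follows the version dated August 31, 2018.

\bibitem{blanchet}
J.~Blanchet and K.~Murthy, ``Quantifying distributional model risk via optimal transport,'' \emph{Mathematics of Operations Research}, vol.~44, no.~2, pp.~565--600, 2019.

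\bibitem{gao}
R.~Gao and A.~J. Kleywegt, ``Distributionally robust stochastic optimization with Wasserstein distance,'' 2016, arXiv:1604.02199. Numbering as cited in~\cite{hota}.

\bibitem{zhang}
L.~Zhang, J.~Yang, and R.~Gao, ``A short and general duality proof for Wasserstein distributionally robust optimization,'' 2022, arXiv:2205.00362.

\bibitem{yang}
H.~Yang, N.~Jiang, and G.~Lyu, ``Contextual distributionally robust chance-constrained programs: Exact reformulations and valid inequalities,'' 2026, arXiv:2609.23739.

\bibitem{caserta}
M.~Caserta, A.~Garc\'ia Romero, and M.~Vaquero, ``A robust chance constrained approach to surgery scheduling,'' 2026, arXiv:2608.03931.

\bibitem{rockafellar}
R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, vol.~2, no.~3, pp.~21--41, 2000.

\bibitem{nemirovski}
A.~Nemirovski and A.~Shapiro, ``Convex approximations of chance constrained programs,'' \emph{SIAM Journal on Optimization}, vol.~17, no.~4, pp.~969--996, 2006.

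\end{thebibliography}
\end{document}
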